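# Restarted Primal-Dual Contraction Methods for a Saddle-Point Problem: The Exact Exponent for Every Number of Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-step primal-dual contraction methods of He and Yuan reduce the residual of a convex saddle-point problem with bilinear coupling at the rate $N^{-1/2}$, where $N$ is the number of prediction steps. We determine how far this rate can be improved if at most $j$ correction steps are replaced by restarts. The restart points and the output may be arbitrary deterministic functions of all past information. For fixed step sizes with $\tau\sigma\|A\|^2$ bounded by a constant smaller than one, and for every fixed $j$, the best worst-case residual has exact order $N^{-1+2^{-(j+1)}}$. In the same setting, $(1+o(1))\log_2\log_2N$ restarts are necessary and sufficient for the rate $O(1/N)$. The upper bound is attained by averaging over shrinking windows. The lower bound uses nonlinear problems in $3(j+2)$ variables and holds even when the coupling matrix is known.

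**Key words.** saddle-point problem, primal-dual method, contraction method, restart, lower complexity bound

**AMS subject classifications.** 90C25, 90C47, 90C60, 65K10

## 1. Introduction

Let $f$ and $g$ be proper lower-semicontinuous convex functions on Euclidean spaces, and let $A$ be a matrix. This paper concerns the problem

$$\min_y\max_x\ g(y)+y^TAx-f(x),\tag{1.1}$$

whose set $\Omega^*$ of saddle points is assumed to be nonempty. He and Yuan [9] proposed to treat one primal-dual step as a prediction, and to follow it by a correction that brings the iterate closer to $\Omega^*$. Problem (1.1) is the general model of their section 6.

> **The prediction step for (1.1).** Let $\tau,\sigma>0$ and $\theta\in[-1,1]$. The predictor $\tilde u=(\tilde x,\tilde y)$ of $u=(x,y)$ is
> $$\tilde x=\operatorname{prox}_{\tau f}(x+\tau A^Ty),\qquad \tilde y=\operatorname{prox}_{\sigma g}\big(y-\sigma A(\tilde x+\theta(\tilde x-x))\big).\tag{1.2}$$

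With

$$H=\begin{pmatrix}\tau^{-1}I&0\\0&\sigma^{-1}I\end{pmatrix},\qquad M=\begin{pmatrix}\tau^{-1}I&A^T\\ \theta A&\sigma^{-1}I\end{pmatrix},$$

the fixed-step methods of [9] are the iterations $u^{k+1}=Tu^k$, where

$$Tu=u-H^{-1}M(u-\tilde u),\qquad \theta\in[-1,1]\quad\text{(Algorithms 2 and 3)},\tag{1.3a}$$

$$Tu=u-\rho(u-\tilde u),\qquad \theta=1,\ \rho\in(0,2)\quad\text{(Algorithm 4)}.\tag{1.3b}$$

The choice $\rho=1$ gives the method of Chambolle and Pock [5]. Throughout, we fix one of these maps, its parameters, and a number $a\in(0,1)$, and we consider problems with

$$\tau\sigma\|A\|^2\le a^2.\tag{1.4}$$

Accuracy is measured by the residual $\operatorname{Res}(u)=\|u-\tilde u\|_H$, which vanishes exactly on $\Omega^*$. The following is known about the residual after $N$ predictions.

- Plain iteration gives $O(N^{-1/2})$, as for the proximal point algorithm [3]. Slow rotations show that this order is sharp for that algorithm [8] and for a class of stationary linear methods [7].
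- Halpern's anchoring, which modifies *every* step, gives $O(1/N)$ [11, 12]. This order is optimal for general fixed-point problems [14]; see also [10] for Anderson-type methods with unlimited memory.
- Averaging gives an $O(1/N)$ duality gap [5]. However, Chen et al. [6] recently showed that equal-weight averages in the related alternating direction method can have KKT residual of order $N^{-1/2}$.
- Repeated restarting from averages gives optimal linear rates for sharp problems such as linear programs [1].

These results leave open how often one must depart from (1.3) in order to accelerate it. We call such a departure a *restart*, and we put no restriction on how the new point is computed from past data. Let $\mathcal E(N,j)$ be the best worst-case residual, relative to the initial distance from $\Omega^*$, of a deterministic method with $N$ predictions and at most $j$ restarts (Definition 2.2). We prove the following, with constants $C_1,C_2$ that depend only on $a$ and $\rho$.

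1. For all $j\ge0$ and $N\ge2$, restarting from suitable averages gives
$$\mathcal E(N,j)\le C_1N^{-1+2^{-(j+1)}}.$$
No error bound or smoothness is assumed.
2. Whenever $N^{2^{-(j+1)}}\ge C_2(j+1)^2$,
$$\mathcal E(N,j)\ge \frac{N^{-1+2^{-(j+1)}}}{C_2(j+1)^3}.$$
Thus the exact exponents for $j=0,1,2,\dots$ are $\frac12,\frac34,\frac78,\dots$. For $j=0$, the bound says that no deterministic postprocessing of a single run improves the exponent $\frac12$.
3. The least number of restarts that yields the rate $O(1/N)$ is $(1+o(1))\log_2\log_2N$.

Linear examples such as those of [7, 8, 10] cannot give the lower bound. Indeed, if $T$ is affine, the mean $\bar u$ of $u^0,\dots,u^{N-1}$ satisfies $\bar u-T\bar u=(u^0-u^N)/N$. Our examples consist of nested rotations. The center of each rotation is hidden until the method comes close to the centers of all the preceding ones.

Section 2 fixes the model. Section 3 presents the restarted method, and section 4 proves the lower bound. Section 5 derives the third result and extends the lower bound to some variable correction steps. Section 6 concludes.

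## 2. Preliminaries

### 2.1. The contraction inequality

In the variables $x/\sqrt\tau$ and $y/\sqrt\sigma$ we have $\tau=\sigma=1$, $H=I$ and $\|A\|\le a$. We use this scaling from now on. Then $\|M-I\|\le a$.

Let $G=I$ for (1.3a) and $G=M$ for (1.3b). The $G$-norm is equivalent to the Euclidean norm, and $\|u-Tu\|_G$ is equivalent to $\operatorname{Res}(u)$, with constants depending only on $a$ and $\rho$. The next lemma is the two-point form of the contraction inequalities of [9].

**Lemma 2.1.** *There is $\kappa>0$, depending only on $a$ and $\rho$, such that for all $u,v$,*

$$\|Tu-Tv\|_G^2+\kappa\|(u-Tu)-(v-Tv)\|_G^2\le\|u-v\|_G^2.\tag{2.1}$$

*Proof.* By (1.2), $M(u-\tilde u)$ belongs to the value at $\tilde u$ of the monotone operator $(x,y)\mapsto(\partial f(x)-A^Ty,\ \partial g(y)+Ax)$. Hence $d=(u-\tilde u)-(v-\tilde v)$ satisfies $(u-v)^TMd\ge d^TMd$.

For (1.3b), this gives $\|u-v\|_M^2-\|Tu-Tv\|_M^2\ge\rho(2-\rho)\|d\|_M^2$, so we can take $\kappa=(2-\rho)/\rho$. For (1.3a), it gives

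$$\|u-v\|^2-\|Tu-Tv\|^2\ge 2d^TMd-\|Md\|^2=\|d\|^2-\|(M-I)d\|^2\ge\frac{1-a}{1+a}\|Md\|^2.\qquad\blacksquare$$

### 2.2. Methods with $j$ restarts

**Definition 2.2.** A *method with $N$ predictions and $j$ restarts* knows $A$, $u^0$, $N$ and the parameters of $T$. It learns about $f$ and $g$ only from the predictors (1.2), of which it computes at most $N$.

The predictions are divided into runs $0,1,\dots,j$, some of which may be empty. Within a run they are made at successive points $u,Tu,T^2u,\dots$, and run $0$ starts at $u^0$. The decision to end a run, the starting point of the next run, and the output $\hat u$ are arbitrary deterministic functions of the information obtained so far.

We set

$$\mathcal E(N,j)=\inf_{\text{methods}}\ \sup\ \frac{\operatorname{Res}(\hat u)}{\operatorname{dist}(u^0,\Omega^*)}.$$

The supremum is over all problems (1.1), of any dimension, that satisfy (1.4), and over all $u^0\notin\Omega^*$. No linear-span assumption is made. With $j=N-1$, the definition includes Halpern's iteration.

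## 3. A restarted contraction method

In this section, $\|\cdot\|$ denotes the $G$-norm. For an integer $h\ge1$, let

$$\Delta_h(u)=\max_{0\le t\le h}\|T^tu-u\|.$$

The ratio $\Delta_h(u)/h$ is the speed of the orbit on the time scale $h$. It is small for large $h$ because the orbit is bounded. Each restart will transfer this smallness to a shorter time scale.

### 3.1. The restart step

Given $u$ and $h$, write

$$u^k=T^ku,\qquad \bar u^k=\frac1h\sum_{i=0}^{h-1}u^{k+i},\qquad V_k=\frac1h\sum_{i=0}^{h-1}\|u^{k+i}-\bar u^k\|^2.$$

**Lemma 3.1.** *Let $m,L\ge1$ be integers, and let $k\in\{0,m,\dots,(L-1)m\}$ minimize $V_k-V_{k+m}$. Then $\bar u^k$ can be computed from one run with at most $Lm+h$ predictions, and*

$$\frac{\Delta_m(\bar u^k)}{m}\le\Big(1+\frac{h}{m\sqrt L}\Big)\frac{\Delta_h(u)}{h}.$$

*Proof.* Only $u^0,\dots,u^{Lm+h-1}$ are needed. Since $T^t$ is nonexpansive, for all $k,t\ge0$ we have

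$$\|T^t\bar u^k-\bar u^{k+t}\|^2=\frac1h\sum_{i=0}^{h-1}\|T^t\bar u^k-T^tu^{k+i}\|^2-V_{k+t}\le V_k-V_{k+t}.\tag{3.1}$$

In particular, $V_k$ is nonincreasing. Also $V_0\le\Delta_h(u)^2$, so the chosen index satisfies $V_k-V_{k+m}\le\Delta_h(u)^2/L$. For every $i$,

$$\|\bar u^{i+1}-\bar u^i\|=\|u^{i+h}-u^i\|/h\le\Delta_h(u)/h.$$

Therefore $\|T^t\bar u^k-\bar u^k\|\le\Delta_h(u)(L^{-1/2}+m/h)$ for all $t\le m$. $\blacksquare$

Inequality (3.1) is a form of Zarantonello's inequality [16], familiar from the nonlinear ergodic theory that began with [2].

### 3.2. The last run

Once the time scale is at most $\sqrt N$, the contraction steps finish the work.

**Lemma 3.2.** *Let $K=2(16/\kappa+1)$. For all $u$ and all $h,n\ge1$,*

$$\|T^nu-T^{n+1}u\|\le4\Delta_h(u)\Big(\frac1h+\sqrt{\frac Kn}\Big).$$

*Proof.* Put $\Delta=\Delta_h(u)$ and $d^k=u^k-u^{k+1}$. By (2.1),

$$\kappa\|d^k-d^{k+1}\|^2\le\|d^k\|^2-\|d^{k+1}\|^2.$$

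Thus $\|d^k\|$ is nonincreasing and at most $\Delta$. For $1\le t\le h$, the mean of $d^k,\dots,d^{k+t-1}$ has norm at most $\Delta/t$. The Cauchy–Schwarz inequality then gives

$$\|d^k\|\le\frac\Delta t+\Big(\frac t\kappa\big(\|d^k\|^2-\|d^{k+t}\|^2\big)\Big)^{1/2}.\tag{3.2}$$

Suppose that $\|d^k\|\le4\Delta/t$. On one of the next $\lceil16t/\kappa\rceil$ blocks of length $t$, the squared norm decreases by at most $\kappa\Delta^2/t^3$. By (3.2), the norm therefore falls to at most $2\Delta/t$ within $(16/\kappa+1)t^2$ steps.

Let $t_0=\min\{h,\sqrt{n/K}\}$. If $t_0<1$, the assertion follows from $\|d^n\|\le\Delta$. Otherwise let $t^*$ be the largest power of two not exceeding $t_0$, and apply the preceding paragraph with $t=1,2,4,\dots,t^*$. This takes at most $K(t^*)^2\le n$ steps and gives $\|d^n\|\le2\Delta/t^*\le4\Delta/t_0$. $\blacksquare$

### 3.3. Algorithm

> **Algorithm R: A contraction method with at most $j$ restarts.**
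>
> **Step 0.** Let $\eta=N^{2^{-(j+1)}}$ and $h_l=\lceil 8^{-l-4}N\eta^{-2^l}\rceil$ for $l=0,\dots,j$. Set $u=u^0$.
>
> **Restart steps.** For $l=1,\dots,j$, if $h_{l-1}>1$, replace $u$ by the average of Lemma 3.1 with $h=h_{l-1}$, $m=h_l$ and $L=\lceil4^lh^2/m^2\rceil$.
>
> **Last run.** Output $\hat u=T^{\lfloor N/2\rfloor}u$.

The algorithm needs $N$, but no estimate of the distance to $\Omega^*$.

### 3.4. Convergence rate

**Theorem 3.3.** *Assume (1.4), and let $N\ge2$ and $j\ge0$. Algorithm R uses at most $N$ predictions and $j$ restarts, and*

$$\operatorname{Res}(\hat u)\le C_1N^{-1+2^{-(j+1)}}\operatorname{dist}(u^0,\Omega^*),$$

*where $C_1$ depends only on $a$ and $\rho$.*

*Proof.* The sequence $h_l$ is nonincreasing. If stage $l$ is carried out, then $h_{l-1}>1$, so $h_{l-1}\le2\cdot8^{-l-3}N\eta^{-2^{l-1}}$. The cost of this stage is therefore at most

$$Lm+h\le(4^l+2)\frac{h_{l-1}^2}{h_l}\le2\cdot4^l\cdot4\cdot8^{-l-2}N=2^{-l}\,\frac N8.$$

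Together with the last run, the total cost is at most $N$.

Let $D$ be the $G$-distance from $u^0$ to $\Omega^*$. Nonexpansiveness gives $\Delta_{h_0}(u^0)\le2D$. By Lemma 3.1, stage $l$ passes from the scale $h_{l-1}$ to the scale $h_l$ and increases the speed by a factor of at most $1+2^{-l}$. At a skipped stage, both scales equal one. Hence the starting point $u$ of the last run satisfies

$$\frac{\Delta_{h_j}(u)}{h_j}\le\frac{2D}{h_0}\prod_{l\ge1}(1+2^{-l})\le6\cdot8^4\,\frac{\eta D}{N}.$$

Since $\eta^{2^j}=\sqrt N$, we have $h_j\le\sqrt N$. Lemma 3.2 with $n=\lfloor N/2\rfloor$ and the norm equivalences of section 2.1 complete the proof. $\blacksquare$

## 4. A matching lower bound

In this section, norms are Euclidean. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. The proof is a resisting-oracle argument in the sense of [13]. The instances depend on $j+2$ signs, and we show that the signs can be chosen so that each run reveals at most one new sign.

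### 4.1. The instances

Let $J=j+2$, $\delta=1/(20J)$ and $\eta=N^{2^{-(j+1)}}$. For the *levels* $l=0,\dots,j+1$, put

$$\mu=\frac{\kappa_1\delta}{N},\quad \varepsilon=\kappa_2\delta^2\mu\eta,\quad r_l=\eta^{1-2^l},\quad \omega_l=\frac{\varepsilon}{r_l},\quad t_l=\frac12-5\delta l.$$

Level $l$ will be a rotation with radius $r_l$, frequency $\omega_l$ and damping $\mu$. The absolute constant $\kappa_2\in(0,1)$ is fixed in Lemma 4.1. The constant $\kappa_1\in(0,1)$ depends only on $a$ and $\rho$ and is fixed in Lemma 4.3. We assume that

$$\eta\ge 10/(\kappa_2\delta^2).\tag{4.1}$$

Then $r_0=1$, $r_{l+1}=r_l^2/\eta\le r_l/2$, and $t_l-\delta\ge1/4$. Since $\omega_l=\kappa_2\delta^2\mu\eta^{2^l}$, we also have

$$10\mu\le\omega_l\le1\quad(l\le j+1),\qquad \omega_l\le\kappa_1\delta^2/\sqrt N\quad(l\le j).\tag{4.2}$$

For signs $s=(s_0,\dots,s_{j+1})\in\{-1,1\}^J$, define the centers $c_l=-\mathrm is_l\varepsilon/(\mu+\mathrm i\omega_l)$. By (4.2),

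$$|c_l|\le r_l,\qquad|\operatorname{Im}c_l|\le r_l/10,\qquad s_l\operatorname{Re}c_l\le-0.9\,r_l.\tag{4.3}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $v\in\mathbb C^J$ and $m<l$, let

$$\chi_{lm}(v_m)=\chi\Big(\frac{|v_m-c_m|/r_m-t_l}{\delta}\Big).$$

Define

$$G_l(v)=\varepsilon\max\Big\{2|\operatorname{Im}v_l|,\ \ s_l\operatorname{Im}v_l+18r_l\Big(1-\sum_{m<l}\chi_{lm}(v_m)\Big)\Big\},\qquad W(v)=\frac\mu2\|v\|^2+\sum_{l=0}^{j+1}G_l(v).$$

We use the following terms.

- Gate $l$ is *open* at $v$ if $|v_m-c_m|<(t_l-\delta)r_m$ for all $m<l$.
- Gate $l$ is *closed* at $v$ if $|v_m-c_m|>t_lr_m$ for some $m<l$.

A gate may be neither open nor closed, and gate $0$ is always open. The status of gate $l$ at $v$ depends only on $s_0,\dots,s_{l-1}$. If gate $l$ is closed at $v$, then so are all later gates, and $G_{l'}=2\varepsilon|\operatorname{Im}v_{l'}|$ near $v$ for every $l'\ge l$. In that case $W$ is independent of $s_l,\dots,s_{j+1}$ near $v$.

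**Lemma 4.1.** *For a suitable absolute constant $\kappa_2$, the function $W$ is strongly convex, and each subgradient of $W$ at $v$ has the form $\mu v+\psi$ with*

$$\psi_l=\mathrm i\varepsilon\lambda_l+\psi_l',\qquad\lambda_l\in[-2,2],\qquad|\psi_l'|\le\mu\delta r_l.$$

*Here $\lambda_l=s_l$ if gate $l$ is open at $v$ and $|\operatorname{Im}v_l|<6r_l$.*

*Proof.* The function $\chi_{lm}$ vanishes for $|v_m-c_m|\le r_m/4$. Hence it is smooth, and its gradient and Hessian are bounded by $C_\chi/(\delta r_m)$ and $C_\chi/(\delta r_m)^2$, respectively, for an absolute constant $C_\chi\ge1$. Take $\kappa_2=1/(72C_\chi)$. For $m\le j$,

$$\sum_{l>m}\frac{18\varepsilon r_lC_\chi}{(\delta r_m)^2}\le\frac{36C_\chi\varepsilon r_{m+1}}{(\delta r_m)^2}=36C_\chi\kappa_2\mu=\frac\mu2.\tag{4.4}$$

We can therefore distribute half of the quadratic term of $W$ among the $G_l$ so that each becomes a maximum of three smooth convex functions. Thus $W$ is strongly convex.

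It also follows that $\psi$ is a sum, over $l$, of convex combinations of the active gradients of $G_l$. In the coordinate $v_l$, the function $G_l$ contributes $\mathrm i\varepsilon\lambda_l$. The functions $G_{l'}$ with $l'>l$ contribute $\psi_l'$, whose bound follows from (4.4). If gate $l$ is open and $|\operatorname{Im}v_l|<6r_l$, only the second term in the definition of $G_l$ is active. $\blacksquare$

We now use conjugation to pass from $W$ to a saddle-point problem; compare [15, section 33]. Let $\Lambda=\operatorname{diag}(\omega_l)$, and let $\varphi(\xi,\zeta)=W(\xi/\mu+\mathrm i\zeta)$ for $\xi,\zeta\in\mathbb R^J$. The instance with signs $s$ has variables $x=(p,q)\in\mathbb R^J\times\mathbb R^J$ and $y\in\mathbb R^J$, and data

$$f(p,q)=\varphi^*(p,\ aq-\Lambda p),\qquad g=0,\qquad A(p,q)=aq,\qquad u^0=0.\tag{4.5}$$

Since $\varphi$ is strongly convex, $f$ is finite, convex and differentiable. The matrix $A$ has norm $a$ and does not depend on $s$.

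At $v=c$ all gates are open, and $\nabla W(c)=\mu c+\mathrm i\varepsilon s$. Using $(\mu+\mathrm i\Lambda)c=-\mathrm i\varepsilon s$, we obtain

$$\nabla\varphi(\mu\operatorname{Re}c,\operatorname{Im}c)=(\operatorname{Re}c,\,-\Lambda\operatorname{Re}c),\qquad\text{hence}\qquad\nabla f(\operatorname{Re}c,0)=(0,\,a\operatorname{Im}c).$$

So $(p,q,y)=(\operatorname{Re}c,0,\operatorname{Im}c)$ is a saddle point, and

$$\operatorname{dist}(u^0,\Omega^*)\le\|c\|\le\sqrt2.\tag{4.6}$$

### 4.2. The prediction and correction steps

For a point $u=(p,q,y)$ with predictor $(\tilde p,\tilde q,\tilde y)$, define

$$\zeta=y+\frac{q-\tilde q}{a},\quad\xi=p-\tilde p+\Lambda\zeta,\quad v=\frac\xi\mu+\mathrm i\zeta,\quad z=\tilde p+\mathrm i\zeta,\quad F=p-\tilde p+\mathrm ia\tilde q.$$

We call $v$ the *probe* of $u$. It is the only point at which the prediction examines $W$.

**Lemma 4.2.** *The instances (4.5) have the following properties.*

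(i) *We have $\operatorname{Im}v=\operatorname{Im}z$, $|v_l-z_l|\le\delta r_l$, and*

$$F_l=(\mu+\mathrm i\omega_l)(z_l-c_l)+b_l,\qquad|b_l|\le4\varepsilon.$$

*If gate $l$ is open at $v$ and $|z_l-c_l|\le5r_l$, then $|b_l|\le\mu\delta r_l$.*

(ii) *If another sign vector gives the same function $W$ near $v$, then it gives the same predictor and probe of $u$.*

(iii) *There are linear maps $u\mapsto w\in\mathbb C^J$ and $u\mapsto e\in\mathbb R^J$, with $\operatorname{Re}w=p$, whose values $w^+,e^+$ at $Tu$ satisfy*

$$|z_l-w_l-\mathrm ie_l|\le B|F_l|,\qquad w_l^+=w_l-\alpha F_l,\qquad|e_l^+|\le(1-\beta)|e_l|+B|F_l|.$$

*Here $B=2/a^2$, and $\alpha\in(0,2)$ and $\beta\in(0,1]$ depend only on $a$ and $\rho$.*

(iv) $\|F\|\le\sqrt2\operatorname{Res}(u)$.

*Proof.* The first equation in (1.2) says that $\nabla f(\tilde p,\tilde q)=(\xi-\Lambda\zeta,\ a\zeta)$. This is equivalent to $(\tilde p,\ a\tilde q-\Lambda\tilde p)\in\partial\varphi(\xi,\zeta)$. The latter condition involves only $\partial W(v)$, which proves (ii). Explicitly, it says that

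$$\tilde p=\operatorname{Re}v+\operatorname{Re}\psi/\mu,\qquad a\tilde q-\Lambda\tilde p=\mu\zeta+\operatorname{Im}\psi$$

for some $\mu v+\psi\in\partial W(v)$. Hence $z-v=\operatorname{Re}\psi'/\mu$ and $F=(\mu+\mathrm i\Lambda)z-\overline\psi$. Thus $b_l=\mathrm i\varepsilon(\lambda_l-s_l)-\overline{\psi_l'}$, and (i) follows from Lemma 4.1, (4.2) and (4.3).

The second equation in (1.2) reads

$$y-\tilde y=a\tilde q-a\theta(q-\tilde q),$$

which gives (iv).

For (1.3a), take $w=p+\mathrm iy$ and $e=q/a$. Substitution gives

$$w^+=w-F,\qquad e^+=\theta a^2e+\big(a^{-2}-1-\theta\big)\operatorname{Im}F.$$

For (1.3b), take $w=p+\mathrm i(y+aq)$ and $e=(1/a-a)q$. Then

$$w^+=w-\rho F,\qquad e^+=(1-\rho)e+\rho(a^{-2}-1)\operatorname{Im}F.$$

In both cases $z-w-\mathrm ie=-\operatorname{Re}F-\mathrm ia^{-2}\operatorname{Im}F$. This proves (iii), with $\beta=1-a^2$ and $\beta=1-|1-\rho|$, respectively. $\blacksquare$

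### 4.3. The motion on one level

On each level, $w$ rotates slowly and $e$ is a transient that decays quickly. The next lemma shows that, while the gate is open, a run cannot move appreciably toward the center. Some care is needed because a restart can make the transient arbitrarily large. In the lemma, subscripts denote time.

**Lemma 4.3.** *Given $B\ge1$ and $\beta\in(0,1]$, there is $\kappa_1\in(0,1)$ with the following property. Let*

$$0<\delta\le\tfrac1{40},\qquad P=\Big\lceil\frac{800}{\beta^2\delta}\Big\rceil,\qquad0<\mu\le\omega\le\frac{\kappa_1\delta^2}{\sqrt N},\qquad\mu\le\frac{\kappa_1\delta}N,\qquad 0\le n\le N.$$

*Suppose that complex numbers $w_k,z_k,F_k,b_k$ and real numbers $e_k$ satisfy, for $0\le k\le n$,*

$$|z_k-w_k-\mathrm ie_k|\le B|F_k|,\qquad F_k=(\mu+\mathrm i\omega)z_k+b_k,\qquad|b_k|\le4\omega,$$

*and, for $0\le k<n$,*

$$w_{k+1}=w_k-\alpha_kF_k,\quad 0\le\alpha_k\le B,\qquad|e_{k+1}|\le(1-\beta)|e_k|+B|F_k|.$$

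*Suppose also that $|\operatorname{Im}z_0|\le19$, that $|z_n|\le1$, and that $|b_k|\le\mu$ whenever $P\le k\le n$ and $|z_k|\le5$. Then*

$$|\operatorname{Re}w_0|\le|z_n|+\delta\qquad\text{and}\qquad|z_k|\le|z_n|+\delta\quad(P\le k\le n).$$

*Proof.* The letters $C,C'$ denote constants depending only on $B$ and $\beta$. We have $P\omega+N(\mu+\omega^2)\le C\kappa_1\delta$, and we take $\kappa_1$ small enough for the finitely many estimates below. Define

$$E_*=32B\omega/\beta,\qquad E_k=\max\{|e_k|,E_*\},\qquad Z_k=|w_k|-E_k.$$

*Step 1: $Z_k$ cannot decrease much below $2$.* From $|F_k|\le2\omega(|w_k|+|e_k|+B|F_k|)+4\omega$ we obtain

$$|F_k|\le8\omega(|w_k|+|e_k|+1)\le8\omega(Z_k^++2E_k+1),\tag{4.7}$$

where $Z_k^+=\max\{Z_k,0\}$. Moreover, $|w_{k+1}|\ge|w_k|-B|F_k|$ and $E_{k+1}\le(1-\beta)E_k+E_*+B|F_k|$. Therefore

$$Z_{k+1}\ge Z_k+\tfrac\beta2E_k-C\omega(Z_k^++1).\tag{4.8}$$

If $Z_k\ge5/2$, this gives $Z_{k+1}\ge2$. If $Z_k<5/2$, it gives $Z_{k+1}\ge Z_k-C\omega$. In the latter case it even gives $Z_{k+1}\ge Z_k$ when $E_k\ge C'\omega$, for a suitable $C'$.

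Now suppose that $Z_k<5/2$, $E_k<C'\omega$ and $k\ge P$. By (4.7), $|F_k|\le32\omega$. Hence $|e_{k+1}|\le(1-\beta)E_k+\beta E_*\le E_k$, so $E_{k+1}\le E_k$. Also $|z_k-w_k|\le C\omega$ and $|z_k|\le5$, so $|b_k|\le\mu$. It follows that

$$|w_{k+1}-(1-\mathrm i\alpha_k\omega)w_k|\le C(\mu+\omega^2).$$

Since $|1-\mathrm i\alpha_k\omega|\ge1$, we get $Z_{k+1}\ge Z_k-C(\mu+\omega^2)$.

Thus $\min\{Z_k,2\}$ decreases by at most $C\omega$ in each of the first $P$ steps, and by at most $C(\mu+\omega^2)$ in each later step. At the final time, $|F_n|\le6\omega$, so $Z_n\le|z_n|+6B\omega$. Since $|z_n|+\delta/3<2$, we conclude that

$$Z_k\le|z_n|+\delta/3<2\qquad(0\le k\le n).\tag{4.9}$$

*Step 2: The transient is bounded.* If $n=0$, the lemma follows from $|\operatorname{Re}w_0|\le|z_0|+6B\omega$. Let $n\ge1$. Taking imaginary parts gives $|e_0|\le19+|w_0|+B|F_0|$. By (4.7) and (4.9), this implies $Z_0\ge-20-C\omega E_0$. Then (4.8) gives

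$$2>Z_1\ge-21+\tfrac\beta4E_0,$$

so $E_0\le100/\beta$. By (4.7) and (4.9) again, $|e_{k+1}|\le(1-\beta/2)|e_k|+C\omega$. Hence

$$E_k\le\frac{100}\beta\Big(1-\frac\beta2\Big)^k+C\omega,\qquad|F_k|\le C\omega\qquad(0\le k\le n).$$

*Step 3: Conclusion.* Since $(1-\beta/2)^P\le2/(\beta P)$, we have $E_k\le\delta/4+C\omega$ for $k\ge P$. For $P\le k\le n$, (4.9) therefore gives

$$|z_k|\le Z_k+2E_k+B|F_k|\le|z_n|+\tfrac{11}{12}\delta.$$

Finally, take $k=\min\{P,n\}$. Then

$$|\operatorname{Re}w_0|\le|\operatorname{Re}w_k|+CP\omega\le|z_k|+C(P+1)\omega\le|z_n|+\delta.\qquad\blacksquare$$

From now on, $\kappa_1$ is the constant of Lemma 4.3 for the values $B,\beta$ of Lemma 4.2.

### 4.4. Each run reveals at most one sign

**Lemma 4.4.** *Fix a method with $N$ predictions and $j$ restarts. There are signs $s_0,\dots,s_j$ such that the following holds for each $m\le j$: runs $0,\dots,m$ are the same for all sign vectors that begin with $s_0,\dots,s_m$, and gate $m+1$ is closed at all their probes.*

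*Proof.* We use induction on $m$. Suppose that $s_0,\dots,s_{m-1}$ have been chosen; for $m=0$ nothing is assumed. The earlier runs and the starting point of run $m$ are then determined. Gate $m$, and hence gate $m+1$, is closed throughout the earlier runs.

*Choice of $s_m$.* Call a probe $v$ *exposed* if gate $m$ is not closed at $v$ and $|\operatorname{Im}v_m|\le18r_m$. At a probe that is not exposed, gate $m+1$ is closed and $W$ is locally independent of $s_m,\dots,s_{j+1}$. We have already seen this when gate $m$ is closed. When $|\operatorname{Im}v_m|>18r_m$, it holds because $G_m=2\varepsilon|\operatorname{Im}v_m|$ nearby and $|v_m-c_m|>17r_m$ for either value of $s_m$.

By Lemma 4.2(ii), run $m$ is therefore independent of the remaining signs until it makes an exposed probe. If it never does, choose $s_m$ arbitrarily. Otherwise, the time $k_0$ of its first exposed probe and the iterate $u^{k_0}$ are the same for all values of the remaining signs. Choose $s_m$ so that $s_mp_m^{k_0}\ge0$. By (4.3),

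$$|p_m^{k_0}-\operatorname{Re}c_m|\ge0.9\,r_m.\tag{4.10}$$

*Gate $m+1$ stays closed.* Fix any values of the later signs. Suppose that gate $m+1$ is not closed at some time $k_1\ge k_0$ of run $m$. By Lemma 4.2(i),

$$|z_l^{k_1}-c_l|\le(t_{m+1}+\delta)r_l\le r_l\qquad(l\le m).$$

Since the probe at time $k_0$ is exposed, $|\operatorname{Im}(z_l^{k_0}-c_l)|\le19r_l$ for all $l\le m$.

We apply Lemma 4.3 on the time interval $[k_0,k_1]$, successively for $l=0,\dots,m$. On level $l$ we use $\omega=\omega_l$ and the sequences

$$\frac{w_l-c_l}{r_l},\qquad\frac{z_l-c_l}{r_l},\qquad\frac{F_l}{r_l},\qquad\frac{b_l}{r_l},\qquad\frac{e_l}{r_l}.$$

By (4.2) and Lemma 4.2, the hypotheses hold provided that gate $l$ is open at all times in the possibly empty interval $[k_0+P,k_1]$. This is true for $l=0$. Whenever the lemma applies on level $l$, it gives

$$|v_l^k-c_l|\le(t_{m+1}+3\delta)r_l<(t_m-\delta)r_l\qquad(k_0+P\le k\le k_1).$$

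If $l<m$, these inequalities on levels $0,\dots,l$ show that gate $l+1$ is open on that interval, because $t_m\le t_{l+1}$.

Hence the lemma applies on level $m$ too. Its first conclusion is

$$|p_m^{k_0}-\operatorname{Re}c_m|\le(t_{m+1}+2\delta)r_m<r_m/2,$$

which contradicts (4.10). So gate $m+1$ is closed throughout run $m$. By Lemma 4.2(ii), the run does not depend on $s_{m+1},\dots,s_{j+1}$. $\blacksquare$

### 4.5. The lower bound

**Theorem 4.5.** *There is a constant $C_2$, depending only on $a$ and $\rho$, with the following property. Let $j\ge0$ and $N^{2^{-(j+1)}}\ge C_2(j+1)^2$. For every method with $N$ predictions and $j$ restarts, one of the instances (4.5) satisfies $u^0\notin\Omega^*$ and*

$$\operatorname{Res}(\hat u)\ge\frac{N^{-1+2^{-(j+1)}}}{C_2(j+1)^3}\operatorname{dist}(u^0,\Omega^*).$$

*Proof.* For large $C_2$, condition (4.1) holds. We first show that, in any instance (4.5) and at any point $u=(p,q,y)$,

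$$\|F\|\le\varepsilon/10\quad\Longrightarrow\quad s_{j+1}p_{j+1}<0.\tag{4.11}$$

Assume that $\|F\|\le\varepsilon/10$. Lemma 4.2(i) gives $|z_l-c_l|\le4.1\,r_l$ for every $l$. If gate $l$ is open at the probe, then $|b_l|\le\mu\delta r_l\le\varepsilon/400$. Consequently,

$$|z_l-c_l|\le r_l/8,\qquad|v_l-c_l|<r_l/4.$$

Gate $0$ is open, and $t_l-\delta\ge1/4$ for all $l$. By induction, all gates are open and these bounds hold on every level. Since $p=\operatorname{Re}(z+F)$ and $\varepsilon\le r_{j+1}$, we obtain $|p_{j+1}-\operatorname{Re}c_{j+1}|\le r_{j+1}/4$. Now (4.3) proves (4.11). In particular, by Lemma 4.2(iv), $u^0=0$ is not a solution.

Choose $s_0,\dots,s_j$ by Lemma 4.4. The output $\hat u=(\hat p,\hat q,\hat y)$ does not depend on $s_{j+1}$, so we can choose this sign with $s_{j+1}\hat p_{j+1}\ge0$. By (4.11) and Lemma 4.2(iv), $\operatorname{Res}(\hat u)>\varepsilon/(10\sqrt2)$. Together with (4.6), this gives

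$$\frac{\operatorname{Res}(\hat u)}{\operatorname{dist}(u^0,\Omega^*)}\ge\frac\varepsilon{20}=\frac{\kappa_1\kappa_2}{20^4(j+2)^3}\cdot\frac\eta N.\qquad\blacksquare$$

**Remark 4.6.** For fixed $j$, the period $2\pi/\omega_l$ of level $l\le j$ has the same order as the window length $h_l$ in Algorithm R. The method and the hard instances thus use the same sequence of time scales.

## 5. Consequences and an extension

Theorems 3.3 and 4.5 give $\mathcal E(N,j)=\Theta(N^{-1+2^{-(j+1)}})$ for every fixed $j$. They also determine how many restarts are needed for the rate $O(1/N)$.

**Corollary 5.1.** *Fix $C\ge2C_1$, and let $j(N)$ be the least $j$ with $\mathcal E(N,j)\le C/N$. Then $j(N)=(1+o(1))\log_2\log_2N$ as $N\to\infty$.*

*Proof.* For $j=\lceil\log_2\log_2N\rceil$ we have $N^{2^{-(j+1)}}\le2$. Theorem 3.3 therefore gives $j(N)\le\lceil\log_2\log_2N\rceil$.

Now let $j=j(N)$. Either the hypothesis of Theorem 4.5 fails or its conclusion holds. In both cases $N^{2^{-(j+1)}}=O((j+1)^3)$. Hence $2^{-(j+1)}\log_2N=O(\log\log\log N)$, and taking logarithms gives the lower estimate. $\blacksquare$

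The lower bound uses the correction step only through Lemma 4.2(iii), and Lemma 4.3 allows the step $\alpha_k$ to vary. This gives the following extension.

**Proposition 5.2.** *Theorem 4.5 remains true, with $C_2$ depending also on the parameters named below, if the runs use either of the following corrections:*

(i) *(1.3b) with factors $\rho_k$ chosen adaptively and deterministically from a fixed compact subinterval of $(0,2)$;*

(ii) *the correction of Algorithm 1 in [9] with a fixed $\gamma\in(0,2)$, provided that $a$ is sufficiently small in terms of $\gamma$.*

*Proof.* In case (i), $|1-\rho_k|$ is bounded away from one, so the relations of Lemma 4.2(iii) hold with uniform $B$ and $\beta$.

In case (ii), write $d=u-\tilde u$. The correction is $u^+=u-\alpha Md$ with $\alpha=\gamma\,d^TMd/\|Md\|^2$; we put $\alpha=\gamma$ if $d=0$. Since $\|M-I\|\le a$,

$$\gamma\frac{1-a}{(1+a)^2}\le\alpha\le\gamma\frac{1+a}{(1-a)^2}.$$

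With $w=p+\mathrm iy$ and $e=q/a$, we have

$$w^+=w-\alpha F,\qquad e^+=\big(1-\alpha(1-\theta a^2)\big)e+\alpha\big(a^{-2}-1-\theta\big)\operatorname{Im}F.$$

For small $a$, we have $\alpha<2$, and the modulus of the coefficient of $e$ is bounded by a constant smaller than one. The relations of Lemma 4.2(iii) again hold uniformly, and the proofs of Lemma 4.4 and Theorem 4.5 apply unchanged. $\blacksquare$

## 6. Conclusions

For the fixed-step contraction methods of He and Yuan under (1.4), a fixed number $j$ of deterministic restarts improves the worst-case residual from $N^{-1/2}$ to $N^{-1+2^{-(j+1)}}$, and no further. Averaging over selected windows attains this order, so more elaborate extrapolation at the restarts cannot improve the exponent. About $\log_2\log_2N$ restarts recover the rate that anchoring obtains by modifying every step.

The hard instances depend on $N$ and $j$, and they belong to the general model (1.1) rather than to the total variation models of [9]. When $j$ grows, the upper and lower bounds differ by a factor of order $(j+1)^3$. We have not treated randomized methods, varying step sizes $\tau,\sigma$, or runs whose corrections use memory at every step. For Algorithm 1 of [9], we have proved only the lower bound of Proposition 5.2.
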